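# One Input Suffices: Convex Programming Identifies Rectifier Recurrent Networks from Almost Linearly Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing dimension-explicit guarantees for estimating a recurrent network from one state trajectory need at least as many independent sources of excitation as there are neurons. We show that one scalar input is enough. For a stable Gaussian ReLU or leaky ReLU network with $n$ neurons, the normalized Gram matrix of the states has smallest eigenvalue at least $\exp(-C\sqrt{\log n})$. Consequently, a convex program stably recovers all the weights from $n\exp(C\sqrt{\log n})$ time steps. In the contractive regime both rates are optimal up to the value of $C$, even against adaptive inputs. A trajectory of length $n^{1+o(1)}$ also suffices for every contractive leaky ReLU network after a small Gaussian perturbation of its recurrent weights. The nonlinearity is responsible: with the linear activation and the same contractive weights, every estimator needs $e^{cn}$ noisy samples.

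## 1 Introduction

For $\rho\in[0,1]$, let $\sigma(s)=\max\{s,\rho s\}$ act coordinatewise. Thus $\sigma=\nabla f$ for the convex function $f(x)=\frac12\sum_i x_i\sigma(x_i)$. We study the recursion

$$x_{t+1}=\sigma(Ax_t+bu_t),\qquad x_0=0, \tag{1}$$

where $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$ are unknown and the inputs $u_t$ are *scalars*. The states are measured as

$$y_t=x_t+\varsigma\xi_t, \tag{2}$$

with independent $\xi_t\sim N(0,I_n)$. This noise does not enter the dynamics, so it provides no excitation.

**Problem.** How large must $T$ be to estimate $A$ and $b$ from $(u_0,y_0),\dots,(u_T,y_T)$?

Write $W_\star=[A\ \ b]$, $z_t=(x_t,u_t)$ and $\Sigma=\sum_{t=0}^{T-1}z_tz_t^{\mathsf T}$. The answer is governed by $\lambda_{\min}(\Sigma)$, and one might expect it to be discouraging. A stable network forgets its past geometrically, so to any fixed accuracy its state depends on a bounded number of scalars. For $\rho=1$ the eigenvalues of $\Sigma$ do decay exponentially. We prove that for every $\rho<1$ a typical network loses only a factor $n^{o(1)}$, and we determine that factor.

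### 1.1 Related work

Oymak (2019) analyzed stochastic gradient descent for $x_{t+1}=\phi(Ax_t+Bu_t)$ with $u_t\in\mathbb R^p$ and a strictly increasing activation. Bahmani and Romberg (2019) gave a convex estimator for $\phi=\nabla f$ and proved exact recovery from $\tilde O(n+p)$ samples when $\nabla f$ is nearly linear. Both bound $\lambda_{\min}(\Sigma)$ through the least singular value of $B$, which requires $p\ge n$. Both exclude the ReLU. Oymak lists better covariance bounds, and the ReLU in particular, as open questions.

Later work on $x_{t+1}=\phi(Ax_t)+\text{noise}$ obtains excitation from full-rank process noise (Foster et al., 2020; Jain et al., 2021; Sattar and Oymak, 2022). Even then, some ReLU systems need exponentially many samples (Jain et al., 2021). Musavi et al. (2026) show that random inputs and disturbances excite systems with analytic features, and leave open how the constants depend on the dimension. Vanelli and Hendrickx (2024) study qualitative identifiability of partially excited nonlinear networks.

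For linear systems with few inputs, Tsiamis and Pappas (2021) prove an exponential worst-case lower bound. Ballarin et al. (2024) document the related ill-conditioning of random linear reservoirs. The physics literature argues that the covariance of a nonlinear random network resembles that of a linear network with independent noise at each unit (Clark, 2026). This agrees in spirit with our results, but does not bound the smallest eigenvalue.

We know of no earlier polynomial bound for the problem above. Our proofs use the following existing ideas.

- Restarting the trajectory is from Oymak (2019) and Bahmani and Romberg (2019).
- Sequential Gaussian conditioning is from Bolthausen (2014) and Bayati and Montanari (2011).
- Separating ReLU features by their kinks is common in the analysis of wide networks (Allen-Zhu et al., 2019). There the samples are far fewer than the neurons, whereas we need the opposite regime.
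- Averaging a squared Fourier transform over a parameter goes back at least to Kaufman (1968).
- The first lower bound uses the entropy method of Yang and Barron (1999).

### 1.2 Proposed estimator

With $\tilde z_t=(y_t,u_t)$, we apply the program of Bahmani and Romberg to the noisy data:

$$\hat W\in\operatorname*{argmin}_{W\in\mathbb R^{n\times(n+1)}}\ \sum_{t=0}^{T-1} f(W\tilde z_t)-\langle \hat y_{t+1},W\tilde z_t\rangle . \tag{3}$$

If $\rho>0$, then $\hat y_t=y_t$. If $\rho=0$, then $\hat y_t$ is $y_t$ with all entries that are at most $\varsigma\log n$ set to zero.

### 1.3 Assumptions

Some genericity is unavoidable. If $A=0$, all states lie in the span of $\sigma(b)$ and $\sigma(-b)$, and $A$ is not identifiable.

**Assumption 1 (weights).** We have $A=A_0+gn^{-1/2}G$, where $g>0$ and $G$ has i.i.d. standard normal entries. Also $\beta^{-1}\le|b_j|\le\beta$ for all $j$. One of the following holds.

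- **(R)** *Random network.* Here $\rho\in[0,1)$ and $A_0=0$. The $b_j$ are i.i.d., symmetric and independent of $G$, and $\kappa:=g\sqrt{(1+\rho^2)/2}<1$.
- **(S)** *Smoothed network.* Here $\rho\in(0,1)$, the pair $(A_0,b)$ is deterministic and unknown, and $\|A_0\|+2g\le\kappa<1$.

For the ReLU, (R) allows every $g<\sqrt2$. Contraction in operator norm would require $g<1/2$.

**Assumption 2 (input).** The $u_t$ are i.i.d. and independent of the weights and the noise. For some $K\ge1$ and $\alpha\in(0,1]$,

$$\mathbb P(|u_t|>r)\le 2e^{-(r/K)^\alpha},\qquad \mathbb P(u_t\in I)\le K|I|^\alpha,\qquad \mathbb P(u_t\in E)\ge |E|/K$$

for all $r>0$, all intervals $I$, and all Borel sets $E\subset[-1,1]$.

Examples are a uniform variable on $[-1,1]$, a Gaussian, and the cube of a Gaussian.

## 2 Main results

Fix $\nu\ge2$. Constants $c,C>0$ depend only on $\nu$ and the fixed model parameters $\rho,g,\kappa,\beta,K,\alpha$. Throughout, $n$ is sufficiently large. The $i$th row of a matrix $W$ is $W_i$.

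**Theorem 1 (random networks).** *Under (R) and Assumption 2 there is a constant $C$ such that the following holds with $\Lambda=\exp(C\sqrt{\log n})$. Let $n\Lambda\le T\le n^\nu$ and $0\le\varsigma\le1/\Lambda$. With probability at least $1-n^{-\nu}$,*

$$\lambda_{\min}(\Sigma)\ge T/\Lambda,$$

*the program (3) has a solution, and every solution satisfies*

$$\max_i\|\hat W_i-W_{\star,i}\|\le\varsigma\Lambda .$$

*In particular, recovery is exact when $\varsigma=0$.*

Any noise level can be handled by repeating the input along the same trajectory.

**Corollary 1.** *Under (R), let $\varsigma>0$ and $\delta\in[1/n,1]$. Draw $\lceil n\Lambda\rceil$ inputs as in Assumption 2 and repeat them periodically. A trajectory of length $(1+\varsigma^2/\delta^2)\,n\exp(C'\sqrt{\log n})$ then suffices to estimate every row of $W_\star$ within $\delta$, with probability at least $1-n^{-\nu}$. The estimator averages over the periods and solves (3).*

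The next result applies near an arbitrary matrix. It also allows adversarial measurement errors, such as rounding.

**Theorem 2 (smoothed networks).** *Under (S) and Assumption 2 there is a constant $C$ such that the following holds with $\Lambda=\exp\big(C\sqrt{\log n}\,(\log\log n)^2\big)$. Add to (3) the convex constraint that the first $n$ columns of $W$ have operator norm at most $1$. Let $n\Lambda\le T\le n^\nu$. With probability at least $1-n^{-\nu}$, for all $\varsigma\ge0$ and all observations with $\max_t\|y_t-x_t\|\le\varsigma\sqrt n$, every solution satisfies*

$$\|\hat W-W_\star\|_F\le\sqrt n\,\Big(\varsigma\Lambda+\frac1{\log n}\Big).$$

Since $\|A-A_0\|_F\approx g\sqrt n$, the estimator resolves the perturbation itself when $\varsigma\Lambda$ is small.

**Theorem 3 (lower bounds).** *Let $\rho\in[0,1]$ and $A=A_0+gn^{-1/2}G$, with $\|A_0\|+2g\le\kappa<1$ and $\|b\|_\infty\le\beta$. Suppose $A_0$ and $b$ are known, and the inputs are chosen by any rule that may depend on past observations (2). For each $a>0$ there is $c>0$ such that every estimator satisfies*

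$$\mathbb P\big(\|\hat A-A\|_F\le g\sqrt n/2\big)\to0$$

*in each of the following cases:*

1. *$|u_t|\le(\log n)^a$ and $T/\varsigma^2\le n\exp(c\sqrt{\log n})$;*
2. *$\rho=1$, $|u_t|\le n^a$ and $T/\varsigma^2\le e^{cn}$.*

*Moreover, with probability tending to one, $\lambda_{\min}(\Sigma)\le T\exp(-c\sqrt{\log n})$ for all $T$ and all inputs bounded by $(\log n)^a$.*

Consider a random network with $g<1/2$, unit measurement noise, and inputs of our choice in $[-1,1]$. By Corollary 1 and Theorem 3, the optimal trajectory length is

$$n\,e^{\Theta(\sqrt{\log n})}\quad\text{if }\rho<1,\qquad\qquad\text{at least } e^{cn}\quad\text{if }\rho=1 .$$

We do not claim optimality for $g\ge1/2$, or for the factor $(\log\log n)^2$ in Theorem 2.

The upper bounds rest on the following mechanism. As a function of the latest input, neuron $j$ has a kink at a point $\tau_j$ determined by the past. Two integrations by parts turn $\langle w,x_t\rangle$ into $\sum_jw_j|b_j|\cos(\omega\tau_j)$, at a cost of $\omega^2$. The network distinguishes about $\exp(c\log^2\omega)$ input histories at resolution $1/\omega$. So at $\omega=\exp(C\sqrt{\log n})$ there is room for these $n$ cosines to be almost orthogonal. The main work is to prove that they are, although the $\tau_j$ and the past trajectory depend on the same matrix $A$.

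## 3 Proof of the main results

Set

$$\ell=\lceil\log^2n\rceil,\quad L=\ell^2,\quad R=\ell^{2/\alpha}\ge L,\quad \kappa_1=\tfrac{1+\kappa}2,\quad |v|_n=\|v\|/\sqrt n,\quad \Phi_u(v)=\sigma(Av+bu).$$

A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We freely intersect polynomially many such events. For fixed $\epsilon>0$ we have $\|G\|\le(2+\epsilon)\sqrt n$ w.o.p. Hence w.o.p. $\|A\|\le3$ under (R), and $\|A\|\le\|A_0\|+g\|G\|/\sqrt n\le\kappa_1$ under (S).

Put $u_s=0$ for $s<0$ and define the restarted variables

$$\bar x_t=\Phi_{u_{t-1}}\circ\dots\circ\Phi_{u_{t-L}}(0),\qquad \bar z_t=(\bar x_t,u_t).$$

We split $w\in\mathbb R^{n+1}$ as $(w',w'')\in\mathbb R^n\times\mathbb R$. The symbol $\mathbb E_u$ denotes expectation over the inputs with the weights fixed. The next three lemmas are proved in Appendix A.

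**Lemma 1 (forgetting).** *Under (R) or (S), w.o.p. $\|x_t-\bar x_t\|\le e^{-\ell}$ for all $t\le n^\nu$. If an i.i.d. input block of length between $n$ and $n^\nu$ is repeated periodically, then w.o.p. the bound holds for all $t$.*

**Lemma 2 (excitation, random case).** *Under (R), let*

$$Z_i=\{z:\ \|z\|\le2\sqrt n,\ \langle W_{\star,i},z\rangle\ge1/(4\beta)\}.$$

*There is $\mu=\exp(-C\sqrt{\log n})$ such that, with probability at least $1-n^{-\nu}/2$ over the weights,*

$$\mathbb E_u\big[|\langle w,z_L\rangle|\,\mathbf 1\{z_L\in Z_i\}\big]\ge\mu\|w\|\qquad\text{for all } i\text{ and }w.$$

**Lemma 3 (excitation, smoothed case).** *Under (S), there is $\mu=\exp(-C\sqrt{\log n}(\log\log n)^2)$ such that the following holds with probability at least $1-n^{-\nu}/2$ over the weights. For some random vector $\zeta\in\mathbb R^n$ with $\|\zeta\|\le\sqrt n/R$,*

$$\mathbb E_u\big[|\langle w,z_L\rangle|\,\mathbf 1\{\|z_L\|\le2\sqrt n\}\big]\ge\mu\big(\|w\|-\mathbb E_\zeta|\langle w',\zeta\rangle|\big)\qquad\text{for all }w.$$

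Let $M=\lfloor T/(L+1)\rfloor\ge T/(4L)$ and $\mathcal S=\{k(L+1)-1:1\le k\le M\}$. Given the weights, the vectors $\bar z_t$ with $t\in\mathcal S$ are independent copies of $z_L$. Let $Z$ be any subset of the ball of radius $2\sqrt n$ that is determined by the weights. Then w.o.p.

$$\sup_{\|w\|=1}\Big|\frac1M\sum_{t\in\mathcal S}|\langle w,\bar z_t\rangle|\mathbf 1\{\bar z_t\in Z\}-\mathbb E_u\big[|\langle w,z_L\rangle|\mathbf 1\{z_L\in Z\}\big]\Big|\le\ell\sqrt{\frac nM}\le\frac\mu2 . \tag{4}$$

Indeed, symmetrization and contraction bound the expected supremum by $8\sqrt{n/M}$. Changing one sample changes the supremum by at most $2\sqrt n/M$, so the bounded differences inequality applies. The last inequality in (4) holds once the constant in $\Lambda$ is large.

**Proof of Theorem 1.** Let $\mathcal S_i=\{t\in\mathcal S:\bar z_t\in Z_i\}$. Lemmas 1 and 2 and (4) give

$$\frac1M\sum_{t\in\mathcal S_i}|\langle w,z_t\rangle|\ge\frac\mu3\|w\|\qquad\text{for all } i\text{ and }w.$$

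By Cauchy–Schwarz, $\lambda_{\min}(\Sigma)\ge M\mu^2/9\ge T/\Lambda$.

We use the noise only through three bounds. Since $M\ge n$, they hold w.o.p. for all $t\le T$ and all $v$:

$$\|y_t-x_t\|_\infty\le\varsigma\log n,\qquad\|A(y_t-x_t)\|_\infty\le\varsigma\log n,\qquad\frac1M\sum_{t\in\mathcal S}|\langle v,y_t-x_t\rangle|\le3\varsigma\|v\|. \tag{5}$$

As $\varsigma\le\mu/36$, it follows that

$$\frac1M\sum_{t\in\mathcal S_i}|\langle w,\tilde z_t\rangle|\ge\frac\mu4\|w\|. \tag{6}$$

The program (3) separates over rows. Fix $i$ and put $h_t=\langle W_{\star,i},z_t\rangle$. There is $h'_t$ with $\sigma(h_t')=\hat y_{t+1,i}$ and $|h_t'-h_t|\le C\varsigma\log n$:

- If $\rho>0$, take $h_t'=\sigma^{-1}(y_{t+1,i})$.
- If $\rho=0$ and $y_{t+1,i}>\varsigma\log n$, then $x_{t+1,i}=h_t>0$. Take $h'_t=y_{t+1,i}$.
- Otherwise $h_t\le2\varsigma\log n$. Take $h'_t=\min\{h_t,0\}$.

Let $e_t=\langle W_{\star,i},\tilde z_t\rangle-h'_t$. By (5), both $|e_t|$ and $|h_t'-h_t|$ are at most $\varepsilon:=C\varsigma\log n$. Let $\mathcal L(w)$ be the objective of row $i$ at $W_{\star,i}+w$, and put $s_t=\langle w,\tilde z_t\rangle$. Then

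$$\langle\nabla\mathcal L(w),w\rangle=\sum_t\big[\sigma(h'_t+e_t+s_t)-\sigma(h'_t)\big]s_t .$$

A summand is nonnegative if $|s_t|\ge\varepsilon$, and is at least $-2\varepsilon^2$ otherwise.

For $t\in\mathcal S_i$ we have $h'_t\ge\theta:=1/(6\beta)$. The summand is then at least $\min\{s_t^2/2,\theta|s_t|\}$ whenever $|s_t|\ge2\varepsilon$. Let $\psi$ be the convex function equal to $s^2/2$ for $|s|\le\theta$ and to $\theta|s|-\theta^2/2$ elsewhere. Each summand with $t\in\mathcal S_i$ is thus at least $\psi(s_t)-4\varepsilon^2$. Jensen's inequality and (6) give, for $\|w\|=r\le1$,

$$\langle\nabla\mathcal L(w),w\rangle\ge M\mu^2r^2/32-4T\varepsilon^2 .$$

This is positive if $r>r_0:=23\ell\varepsilon/\mu$, and $r_0\le\varsigma\Lambda/2\le1/2$. By convexity, $\mathcal L$ increases strictly along every ray beyond radius $r_0$. So minimizers exist, and all have norm at most $r_0$. ∎

**Proof of Corollary 1.** Let $T=\lceil n\Lambda\rceil$ and $\varsigma'=\delta/\Lambda$, and use $\lceil4\varsigma^2/\varsigma'^2\rceil$ periods. For $L\le t\le T$, average the observations at times $t,t+T,t+2T,\dots$, one from each period. The restarted states at these times coincide. By Lemma 1, the average equals $x_t$, plus Gaussian noise of level at most $\varsigma'/2$, plus a vector of norm at most $2e^{-\ell}$. Hence (5) holds for these $t$ with $\varsigma'$ in place of $\varsigma$.

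Solve (3) with noise level $\varsigma'$, omitting the terms with $t<L$. Since $\min\mathcal S=L$, the preceding proof applies and gives error at most $\varsigma'\Lambda=\delta$. ∎

**Proof of Theorem 2.** Let $X=\hat W-W_\star$, and let $X'$ consist of its first $n$ columns, so that $\|X'\|\le2$. Since $W_\star$ is feasible,

$$\sum_t\langle\sigma(\hat W\tilde z_t)-y_{t+1},X\tilde z_t\rangle\le0 .$$

The slope of $\sigma$ is at least $\rho$, and $\|\sigma(W_\star\tilde z_t)-y_{t+1}\|\le2\varsigma\sqrt n$. Cauchy–Schwarz therefore gives $\sum_t\|X\tilde z_t\|^2\le4\varsigma^2nT/\rho^2$. Also $\|X(\tilde z_t-\bar z_t)\|\le2(\varsigma\sqrt n+e^{-\ell})$ by Lemma 1. With $a_i=(M^{-1}\sum_{t\in\mathcal S}\langle X_i,\bar z_t\rangle^2)^{1/2}$, we obtain

$$\Big(\sum_ia_i^2\Big)^{1/2}\le C\ell(\varsigma\sqrt n+e^{-\ell}).$$

Lemma 3 and (4) give $a_i\ge\frac\mu2\|X_i\|-\mu\,\mathbb E_\zeta|\langle X_i',\zeta\rangle|$. Hence

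$$\|X\|_F\le\frac2\mu\Big(\sum_ia_i^2\Big)^{1/2}+2\big(\mathbb E_\zeta\|X'\zeta\|^2\big)^{1/2}\le\frac{C\ell}\mu(\varsigma\sqrt n+e^{-\ell})+\frac{4\sqrt n}R ,$$

which implies the claim. ∎

**Proof of Theorem 3.** Let $\Omega=\{\|A\|\le\kappa_1\}$, which holds w.o.p. Write $x_t=\mathcal X_A(u_{t-1},u_{t-2},\dots)$. On $\Omega$,

$$|\mathcal X_A(v)-\mathcal X_A(v')|_n\le\beta\sum_{k\ge0}\kappa_1^k|v_k-v'_k| .$$

*Case 1.* Let $\delta=\exp(-c\sqrt{\log n})$. Round the first $O(\log(1/\delta))$ entries of $v$ to $\delta\mathbb Z$ and set the rest to zero. This changes $\mathcal X_A(v)$ by at most $C\delta\sqrt n$. There are at most $\exp(C\log^2(1/\delta))\le\sqrt n$ rounded sequences if $c$ is small. All states therefore lie within $C\delta\sqrt n$ of a subspace of dimension at most $\sqrt n$. Taking the trace over its orthogonal complement gives $\lambda_{\min}(\Sigma)\le C\delta^2T$. This proves the last assertion of the theorem.

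Now also round the values of $\mathcal X_A$ on these sequences to $\delta\mathbb Z^n$. This gives a deterministic family $\mathcal N$ of response maps, with $\log|\mathcal N|\le Cn^{3/2}\log n$. On $\Omega$, some member of $\mathcal N$ is uniformly within $C\delta\sqrt n$ of $\mathcal X_A$.

Let $P_A$ be the law of the data, including any random seeds. Let $\bar P$ be the uniform mixture of the laws generated by the maps in $\mathcal N$ under the same input rule. The chain rule for relative entropy gives, on $\Omega$,

$$\mathrm{KL}(P_A\|\bar P)\le\log|\mathcal N|+CTn\delta^2/\varsigma^2=o(n^2).$$

Condition $A$ on $\Omega$. If the data were drawn from $\bar P$ independently of $A$, Anderson's inequality would bound the success probability by $2\,\mathbb P(\|G\|_F\le n/2)\le e^{-c'n^2}$. By data processing, the true success probability is at most $(o(n^2)+\log2)/(c'n^2)$, which tends to zero.

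*Case 2.* Let $m=\lfloor n/2\rfloor$ and replace $x_t$ by $\sum_{k\le m}A^kb\,u_{t-1-k}$. On $\Omega$, the relative entropy between the two data laws is at most $CTn^{2a+1}\kappa_1^{2m}/\varsigma^2$. This tends to zero for small $c$. By Pinsker's inequality it suffices to treat the truncated system.

Apply Lemma 4 to $b,Ab,\dots,A^{m-1}b$, followed by $n-m$ zero vectors. The truncated data depend on $G$ only through $\mathcal F_m$, which also determines $q_{m+1},\dots,q_n$. The vectors $Gq_k$ with $k>m$ are independent standard normal vectors, independent of $\mathcal F_m$. So $\|\hat A-A\|_F^2$ stochastically dominates $(g^2/n)\chi^2_{n(n-m)}$, which exceeds $g^2n/4$ w.o.p. ∎

## Appendix A: Proofs for technical lemmas

These proofs use the definitions and lemmas of Appendix B, which does not depend on this appendix and may be read first.

**Proof of Lemma 1.** W.o.p. all the inputs involved are bounded by $R$. Under (S), contraction gives $\|x_t-\bar x_t\|\le\kappa_1^L\,CR\sqrt n\le e^{-\ell}$.

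Assume (R), and let $F_t=\Phi_{u_{t+\ell-1}}\circ\dots\circ\Phi_{u_t}$. We claim that for each $t\ge0$, w.o.p.,

- (a) $\|F_t(\bar x_t)-\bar x_{t+\ell}\|\le n\kappa_1^L$;
- (b) $F_t$ is $\frac12$-Lipschitz on the ball of radius $e^{-3\ell}$ about $\bar x_t$.

For (a), query the two trajectories started from zero at times $t-L$ and $t+\ell-L$. By Lemma 5(iii), the first has norm at most $CR\sqrt n\le n$ when the second starts. Their distance then contracts by $\kappa_1$ at each of $L$ steps.

For (b), follow $\bar x_t$ for $\ell$ steps. Each preactivation has the form $b_ju_s$ plus a term independent of $u_s$. By Assumption 2, all of them exceed $e^{-\ell}$ in modulus, except with probability $n\ell K(2\beta e^{-\ell})^\alpha$. An initial perturbation of norm $e^{-3\ell}$ moves them by at most $3^\ell e^{-3\ell}<e^{-\ell}$. So $F_t$ is affine on the ball, with matrix $D_\ell A\cdots D_1A$, where the $D_k$ are the diagonal slope matrices along this trajectory.

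For a standard basis vector $v$, append $v,D_1Av,D_2AD_1Av,\dots$ to the queries of the trajectory. Lemma 5(iii) shows that each column of the matrix has norm at most $\kappa_1^\ell$. Its operator norm is therefore at most $\sqrt n\kappa_1^\ell\le\frac12$.

We have $x_t=\bar x_t$ for $t\le L$. By (a) and (b), the bound $\|x_t-\bar x_t\|\le2n\kappa_1^L\le e^{-3\ell}$ passes from $t$ to $t+\ell$. This proves the first claim.

For periodic inputs, (a) and (b) involve a window shorter than one period, so the inputs in it are independent. For $t\ge L$ these events are periodic in $t$, so only polynomially many are needed. ∎

**Common setup for Lemmas 2 and 3.** Let

$$N=L-1,\quad \eta=R^{-2},\quad k_0=\Big\lceil\frac{14\log R}{\log(1/\kappa_1)}\Big\rceil,\quad k_1=\lceil\sqrt{\log n}\rceil,\quad\Delta=e^{-(2\nu+28)\sqrt{\log n}}.$$

A *quiet block* consists of $k_0$ inputs uniform on $[-R^{-13},R^{-13}]$. Suppose the inputs are bounded by $R$ and $|x_{t+1}|_n\le\kappa_1|x_t|_n+\beta|u_t|$ at every step. Then

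$$|x_t|_n\le CR\ \text{ always},\qquad |x_t|_n\le CR^{-13}\ \text{ just after a quiet block}. \tag{7}$$

In each proof we define a product law $Q$ for $U=(u_0,\dots,u_{N-1})$ by specifying its final coordinates. The earlier coordinates have the input law conditioned on $[-R,R]$. By Assumption 2, the true law of $U$ dominates $\pi Q$ for a number $\pi$ given below.

We then apply Lemma 8 with a set $\mathcal T$ of $k_1$ times. This is allowed because $\Delta^{k_1/2}\le n^{-\nu-14}$. With $\mathcal E$, $\omega$, $\tau_j$ from Lemma 8 and $\Psi$ from Lemma 9, put

$$Y_j=|b_j|\Psi(\tau_j),\qquad Y^\circ_j=|b_j|\cos(\omega\tau_j).$$

These agree when $|\tau_j|\le\eta$. On the event of Lemma 8, if $Q(\mathcal E)\ge1/n$, then

$$\mathbb E_Q\big[|\langle w',Y^\circ\rangle|\,\big|\,\mathcal E\big]\ge\|w'\|/(3\beta)\qquad\text{for all }w'. \tag{8}$$

**Proof of Lemma 2.** Let $U$ end with $k_1+1$ inputs uniform on $[\frac12,1]$, followed by a quiet block. Let $\mathcal T$ be the last $k_1$ of those $k_1+1$ times, and take $H=k_0+k_1$. We may take

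$$\pi=\tfrac12(2K)^{-k_1-1}(2R^{-13}/K)^{k_0}.$$

Both $1/\pi$ and $\omega$ are at most $\exp(C\sqrt{\log n})$.

Append $u_N$ uniform on $[-2\eta,2\eta]$, and apply Lemma 5 to $x_1,\dots,x_L$. Part (iii) gives (7). Part (ii) gives $|x_t|_n\ge1/(6\beta)$ for $t\in\mathcal T$, so $\mathcal E$ holds by part (iv). Part (i) and (7) give $\max_j|\tau_j|\le\eta$.

Let $\mathcal G=\mathcal E\cap\{\max_j|\tau_j|\le\eta\}$, which does not involve $u_N$. On $\mathcal G$ we have $\|x_L\|_\infty\le3\beta\eta$, and part (i) then gives $\|Ax_L\|_\infty\le1/(4\beta)$. By Markov's inequality, w.o.p. over the weights, the conditional probability that $\mathcal G$ or this last bound fails is at most $n^{-2}$. Fix such weights for which (8) also holds.

Let $I=\operatorname{sign}(b_i)\cdot[\frac12,1]$ and $u_L\in I$. On $\mathcal G$ we have $\|z_L\|\le2\sqrt n$. If also $\|Ax_L\|_\infty\le1/(4\beta)$, then $z_L\in Z_i$. Therefore

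$$\mathbb E_u\big[|\langle w,z_L\rangle|\mathbf 1\{z_L\in Z_i\}\big]\ge\frac\pi{K^2}\Big(\mathbb E_Q\Big[\mathbf 1_{\mathcal G}\int_{-2\eta}^{2\eta}\!\int_I|\langle w,z_L\rangle|\,du_L\,du_N\Big]-2n^{-3/2}\|w\|\Big).$$

On $\mathcal G$ we have $Y=Y^\circ$. By (8) and $\|Y^\circ\|\le\beta\sqrt n$,

$$\mathbb E_Q[\mathbf 1_{\mathcal G}|\langle w',Y\rangle|]\ge\|w'\|/(4\beta).$$

Lemma 9 now bounds the expected double integral below by $c\,\omega^{-2}\|w\|$. Since $\omega=n^{o(1)}$, the lemma follows. ∎

**Proof of Lemma 3.** Let $U$ end with $k_1$ *rounds*, followed by a quiet block. A round ending at time $t$ consists of a quiet block and then

$$u_{t-2}\sim\mathrm{Unif}[R^{-1},R^{-1}+R^{-13}],\qquad u_{t-1}\sim\mathrm{Unif}[-R^{-1/2},R^{-1/2}],\qquad u_t\sim\mathrm{Unif}[-1,1].$$

Let $\mathcal T$ be the set of these end times. Take $H=(k_1+1)(k_0+3)$ and $\pi=\frac12(R^{-13}/K)^H$. Both $1/\pi$ and $\omega$ are at most $\exp(C\sqrt{\log n}(\log\log n)^2)$.

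We first bound $Q(\mathcal E)$ from below. Let $h^\circ=A\sigma(b)/R$. By (7), for $t\in\mathcal T$,

$$|x_t-\sigma(h^\circ+bu_{t-1})|_n\le CR^{-13},\qquad|x_t|_n\le CR^{-1/2}. \tag{9}$$

We have $h^\circ=A_0\sigma(b)/R+s\gamma$, with $\gamma$ standard normal and $c/R\le s\le\beta/R$. Apply Lemma 10 with $r=\beta/R$. It gives, w.o.p., an interval of length $c/R$ inside $[-R^{-1/2},R^{-1/2}]$ whose points are $R^{-4}$-surrounded by $h^\circ$.

Now consider the query sequence $x_1,\dots,x_N$. The space $V_{t-1}$ does not depend on $u_{t-1}$. By Lemma 7 and (9), all $u_{t-1}$ in that interval, outside a set of measure $4R^{-3}$, give

$$d_t\ge R^{-12}-CR^{-13}\ge R^{-13}.$$

So, given such a $G$ and the earlier inputs, $d_t\ge R^{-13}$ with probability at least $1/R$.

Next write $Ax_t=p_t+gd_t\gamma_t$ as in Lemma 4. W.o.p. both $|p_t|_n$ and $gd_t$ are at most $|x_t|_n\le1/(3\beta)$. Apply Lemma 10 conditionally on $\mathcal F_{t-1}$, with $r=1/(3\beta)$. Outside an event of negligible probability, $d_t\ge R^{-13}$ implies that $[-1,1]$ contains an interval of length $gR^{-13}/2$ whose points are $\Delta$-surrounded by $Ax_t$. The failure of this implication is determined by $G,u_0,\dots,u_{t-1}$. W.o.p. over $G$, it has $Q$-probability at most $1/n$.

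The input $u_t$ hits such an interval with probability at least $R^{-14}$. Let $Q_k$ be the $Q$-probability that $u_t$ is $\Delta$-surrounded by $Ax_t$ at the end of each of the first $k$ rounds. We have shown that $Q_k\ge R^{-14}(Q_{k-1}/R-1/n)$. Hence w.o.p.

$$Q(\mathcal E)\ge R^{-15k_1}-k_1/n\ge R^{-16k_1}\ge1/n,$$

and (8) applies.

By (7), at most $CnR^{-22}$ of the $\tau_j$ lie outside $[-\eta,\eta]$. Thus $\zeta=3\beta(Y-Y^\circ)$, drawn under $Q(\cdot\mid\mathcal E)$, has norm at most $\sqrt n/R$. Also $\|z_L\|\le2\sqrt n$ whenever $|u_N|\le2\eta$ and $|u_L|\le1$. By Lemma 9 and (8), the expectation in Lemma 3 is at least

$$\frac{c\pi Q(\mathcal E)}{K^2\omega^2}\Big(\mathbb E_Q\big[|\langle w',Y\rangle|\,\big|\,\mathcal E\big]+|w''|\Big)\ge\frac{c\pi Q(\mathcal E)}{3\beta K^2\omega^2}\big(\|w\|-\mathbb E_\zeta|\langle w',\zeta\rangle|\big).$$

The expectation is nonnegative, so the last prefactor may be replaced by its lower bound $\mu$. ∎

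## Appendix B: Auxiliary lemmas

Let $\mathcal F_0$ be a sigma-field, independent of $G$, that contains $b$ and the inputs. Call $v_1,\dots,v_m$, with $m\le n$, a *query sequence* if each $v_k$ is determined by $\mathcal F_0$ and $Gv_1,\dots,Gv_{k-1}$. The successive states of one or several trajectories form such a sequence.

Apply Gram–Schmidt to obtain orthonormal vectors $q_1,\dots,q_m$, and let $V_k=\operatorname{span}(q_1,\dots,q_k)$. If $v_k\in V_{k-1}$, form $q_k$ from the first standard basis vector outside $V_{k-1}$. Put

$$\gamma_k=Gq_k,\qquad d_k=\operatorname{dist}(v_k,V_{k-1})/\sqrt n,$$

and let $\mathcal F_k$ be generated by $\mathcal F_0$ and $\gamma_1,\dots,\gamma_k$.

**Lemma 4 (Gaussian conditioning).** *The vectors $v_k$ and $q_k$ are $\mathcal F_{k-1}$-measurable, and $\gamma_k\sim N(0,I_n)$ is independent of $\mathcal F_{k-1}$. Moreover*

$$Av_k=p_k+gd_k\gamma_k,\qquad p_k=A_0v_k+gn^{-1/2}GP_{V_{k-1}}v_k,$$

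*where $P_V$ is the orthogonal projection onto $V$, and $p_k$ is $\mathcal F_{k-1}$-measurable.*

*Proof.* Inductively, $\mathcal F_{k-1}$ determines $G$ on $V_{k-1}$, and conditionally on $\mathcal F_{k-1}$ the restriction of $G$ to $V_{k-1}^\perp$ is standard Gaussian. By rotational invariance, its value on $q_k$ is standard normal and independent of its restriction to $V_k^\perp$. The formula follows by splitting $v_k$ along $V_{k-1}$ and $q_k$. ∎

The *kinks* of $h\in\mathbb R^n$ are the points $-h_j/b_j$. Let $J$ be the larger of $\{j:b_j>0\}$ and $\{j:b_j<0\}$, taking the first in a tie. A point $u$ is *$\Delta$-surrounded by $h$* if every subinterval of $[u-\Delta,u+\Delta]$ of length $\Delta/4$ contains at least $\Delta^2n$ kinks with index in $J$. Let $D(h)$ be the diagonal matrix with entry $1$ where $h_j>0$ and $\rho$ elsewhere.

**Lemma 5 (regularity on the queried space).** *Assume (R) and $m\le4L$. W.o.p. the following hold for all $v,v'\in V_m$ and $u\in\mathbb R$.*

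- *(i) $\|Av\|_\infty\le R|v|_n$.*
- *(ii) At least $n/5$ coordinates of $Av+bu$ are at least $|u|/\beta$.*
- *(iii) $\|D(Av+bu)Av'\|\le\kappa_1\|v'\|$ and $\|\Phi_u(v)-\Phi_u(v')\|\le\kappa_1\|v-v'\|$.*
- *(iv) If $1/(6\beta)\le|v|_n\le R^2$ and $n^{-1/10}\le\Delta\le R^{-4}$, then every point of $[\frac12,1]$ is $\Delta$-surrounded by $Av$.*

*Proof.* Let $\Gamma_j\in\mathbb R^m$ be the rows of $[\gamma_1\cdots\gamma_m]$. By Lemma 4 the pairs $(\Gamma_j,b_j)$ are i.i.d., with $\Gamma_j$ standard normal and independent of $b_j$. For each $v\in V_m$ there is a unit vector $e$ such that $(Av)_j=g|v|_n\langle\Gamma_j,e\rangle$ for all $j$. W.o.p. $\max_j\|\Gamma_j\|\le3\ell$, which gives (i).

Intersections of at most three half-spaces in $\mathbb R^{m+1}$ have VC dimension $O(m)$. By the inequality of Vapnik and Chervonenkis (1971), their empirical frequencies are all within $n^{-1/3}$ of their probabilities, except with probability $n^{O(m)}e^{-cn^{1/3}}$. This is negligible.

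The set in (ii) contains $\{\langle\Gamma,e\rangle\ge0,\ bu\ge0\}$, which has probability at least $1/4$. This proves (ii).

For (iv), fix a sign and an interval in $[0,2]$ of length $\Delta/4$. The probability that $b_j$ has this sign and its kink lies in the interval is at least $c\Delta/R^2$. This exceeds $\Delta^2+n^{-1/3}$.

For (iii), let $e'$ correspond to $v'$. The coordinates where $Av+bu>0$ are those with $(\Gamma_j,b_j)\in\mathcal H$, where $\mathcal H$ is empty or an open half-space through the origin. Symmetry gives $\mathbb E[\langle\Gamma,e'\rangle^2\mathbf 1_{\mathcal H}]\le\frac12$. Integrating the frequency bound over the level sets $\{\langle\Gamma,e'\rangle^2>r\}$, for $0\le r\le9\ell^2$, gives

$$\frac1n\sum_j\langle\Gamma_j,e'\rangle^2\big(\rho^2+(1-\rho^2)\mathbf 1_{\mathcal H}(\Gamma_j,b_j)\big)\le\frac{1+\rho^2}2+C\ell^2n^{-1/3}.$$

Multiplying by $g^2\|v'\|^2$ proves the first bound. The second follows by integrating along the segment from $v'$ to $v$. ∎

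**Lemma 6 (new directions persist).** *Under (R) or (S) there is $c_0\in(0,1)$ with the following property. If $m\le4L$ and $v_{k+1}=\Phi_u(v_k)$ with $u$ being $\mathcal F_0$-measurable, then w.o.p. $d_{k+1}\ge c_0d_k$.*

*Proof.* Condition on $\mathcal F_{k-1}$, which fixes $V_k$. We may assume $s=gd_k>0$. The coordinates of $v_{k+1}=\sigma(p_k+bu+s\gamma_k)$ are independent. Let $a_j$ be the conditional mean of the slope of $\sigma$ at coordinate $j$. By Gaussian integration by parts, that coordinate has covariance $sa_j$ with $\gamma_{k,j}$. Its variance therefore lies between $s^2a_j^2$ and $s^2$.

Under (S), $a_j\ge\rho$. Under (R), if $\sum_ja_j<n/6$, then Hoeffding's inequality makes the conclusion of Lemma 5(ii) exponentially unlikely. So in both cases $\sum_ja_j^2\ge cn$ w.o.p. On this $\mathcal F_{k-1}$-measurable event,

$$\mathbb E\big[\operatorname{dist}(v_{k+1},V_k)^2\mid\mathcal F_{k-1}\big]\ge\operatorname{tr}\big((I-P_{V_k})\operatorname{Cov}(v_{k+1}\mid\mathcal F_{k-1})\big)\ge s^2(cn-m).$$

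The distance is an $s$-Lipschitz function of $\gamma_k$. By Gaussian concentration it is at least $c's\sqrt n$ with conditional probability $1-e^{-c'n}$. ∎

**Lemma 7 (kinks create new directions).** *Let $\rho<1$, $\Delta\le R^{-4}$, and let $V$ be a subspace with $\dim V\le2L$. The set of points $u$ that are $\Delta$-surrounded by $h$ and satisfy*

$$\operatorname{dist}(\sigma(h+bu),V)\le\Delta^3\sqrt n$$

*has Lebesgue measure at most $4L\Delta$.*

*Proof.* Otherwise the set contains points $r_1,\dots,r_{2L+1}$ at mutual distance at least $\Delta$. The projections of the vectors $\sigma(h+br_k)$ onto $V$ are linearly dependent. Choose a dependence with coefficients $a_k$, relabelled so that $\max_k|a_k|=|a_1|=1$. Then $y=\sum_ka_k\sigma(h+br_k)$ satisfies $|y|_n\le(2L+1)\Delta^3$.

For $j\in J$ we have $y_j=|b_j|F(-h_j/b_j)$, where $F(\tau)=\sum_ka_k\sigma(\pm(r_k-\tau))$ and the sign is that of $b$ on $J$. The function $F$ is affine on $[r_1-\Delta,r_1]$ and on $[r_1,r_1+\Delta]$, with slopes differing by $1-\rho$. One of these slopes has modulus at least $(1-\rho)/2$. Hence $|F|\ge(1-\rho)\Delta/8$ on some subinterval of length $\Delta/4$.

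That subinterval contains at least $\Delta^2n$ kinks with index in $J$. So $|y|_n\ge(1-\rho)\Delta^2/(8\beta)$. This is a contradiction, since $L\Delta\to0$. ∎

The next lemma is the central step.

**Lemma 8 (almost orthogonal cosines).** *Assume (R) or (S), and let $N=L-1$ and $H<N$. Let $Q$ be a fixed product law for $U=(u_0,\dots,u_{N-1})$. Suppose its marginals have density at most $2$ at the times in a set $\mathcal T\subset\{N-H,\dots,N-1\}$. Suppose also that $\Delta\le R^{-4}$ and $\Delta^{|\mathcal T|/2}\le n^{-\nu-14}$. Define*

$$\mathcal E=\{u_t\text{ is }\Delta\text{-surrounded by }Ax_t\text{ for all }t\in\mathcal T\},\qquad\tau_j=-\frac{(Ax_N)_j}{b_j},\qquad\omega=\frac{\ell}{c_0^{H}\Delta^{3}}.$$

*With probability at least $1-n^{-\nu}/4$ over the weights, the following implication holds. If $Q(\mathcal E)\ge1/n$, then*

$$\mathbb E_Q\Big[\Big|\sum_ja_j\cos(\omega\tau_j)\Big|\ \Big|\ \mathcal E\Big]\ge\frac{\|a\|}3\qquad\text{for all }a\in\mathbb R^n .$$

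*Proof.* For nonzero $k\in\mathbb Z^n$ put $\varphi(k)=\mathbb E_Q[\mathbf 1_{\mathcal E}e^{\mathrm i\omega\langle k,\tau\rangle}]$. Let $U'$ be an independent copy of $U$, and use primes for its trajectory under the same weights. Then

$$\mathbb E|\varphi(k)|^2=\mathbb E\big[\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal E'}e^{\mathrm i\omega\langle k,\tau-\tau'\rangle}\big].$$

Query $x'_1,\dots,x'_N,x_1,\dots,x_N$ in this order. Both indicators and $\tau'$ are $\mathcal F_{2N-1}$-measurable. Integrating over the last Gaussian vector $\gamma_{2N}$ gives

$$\mathbb E|\varphi(k)|^2\le\mathbb E\Big[\mathbf 1_{\mathcal E}\exp\Big(-\frac{\omega^2g^2d_{2N}^2}{2\beta^2}\Big)\Big]. \tag{10}$$

To control $d_{2N}$ we condition in a different order. For $t\in\mathcal T$, fix $G,b,U'$ and $u_0,\dots,u_{t-1}$. These determine $Ax_t$ and $V_{N+t}$, while $u_t$ remains independent of them. By Lemma 7, the event

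$$\{u_t\text{ is }\Delta\text{-surrounded by }Ax_t,\ \ d_{N+t+1}\le\Delta^3\}$$

has conditional probability at most $8L\Delta\le\Delta^{1/2}$. It is determined once $u_t$ is revealed. Hence all these events occur together with probability at most $\Delta^{|\mathcal T|/2}$.

On the rest of $\mathcal E$, some $t\in\mathcal T$ has $d_{N+t+1}>\Delta^3$. Lemma 6 then gives $d_{2N}\ge c_0^H\Delta^3=\ell/\omega$, outside an event of negligible probability. The exponential in (10) is negligible in that case. Thus $\mathbb E|\varphi(k)|^2\le2n^{-\nu-14}$.

There are at most $(2n+1)^4$ integer vectors with $\|k\|_1\le4$. By Markov's inequality, with probability at least $1-n^{-\nu}/4$, all the nonzero ones satisfy $|\varphi(k)|\le n^{-4}$. If $Q(\mathcal E)\ge1/n$, the corresponding coefficients conditional on $\mathcal E$ are at most $n^{-3}$.

Let $\|a\|=1$ and $S=\sum_ja_j\cos(\omega\tau_j)$. Expand $S^2$ and $S^4$ in the exponentials $e^{\mathrm i\omega\langle k,\tau\rangle}$. The constant terms are $1/2$ and at most $3/4$. The absolute values of the coefficients sum to at most $\|a\|_1^2\le n$ and $\|a\|_1^4\le n^2$. Conditionally on $\mathcal E$, therefore, $\mathbb ES^2\ge0.49$ and $\mathbb ES^4\le1$. Hölder's inequality gives

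$$\mathbb E|S|\ge(\mathbb ES^2)^{3/2}(\mathbb ES^4)^{-1/2}\ge1/3 .\qquad∎$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that is supported in $(-2,2)$ and equals $1$ on $[-1,1]$.

**Lemma 9 (reading the kinks).** *Let $\rho<1$, $\omega\ge1/\eta\ge1$ and $\Psi(u)=\chi(u/\eta)\cos(\omega u)$. Let $h$ have kinks $\tau_j$, and put $Y_j=|b_j|\Psi(\tau_j)$. For $I=\pm[\frac12,1]$ and every $w$,*

$$\int_{-2\eta}^{2\eta}\int_I\big|\langle w',\sigma(h+bu)\rangle+w''u'\big|\,du'\,du\ge c\,\omega^{-2}\big(|\langle w',Y\rangle|+|w''|\big).$$

*Proof.* Put $F(u)=\langle w',\sigma(h+bu)\rangle$. By equivalence of norms on $\mathbb R^2$, the inner integral is at least $c(|F(u)|+|w''|)$. In the sense of distributions, $F''=(1-\rho)\sum_jw'_j|b_j|\delta_{\tau_j}$. Thus

$$\int F\Psi''=(1-\rho)\langle w',Y\rangle .$$

The claim follows from $|\Psi''|\le C\omega^2$ and $\eta\ge\omega^{-2}$. ∎

**Lemma 10 (a Gaussian perturbation spreads the kinks).** *Let $h=p+s\gamma$, with $p$ and $b$ fixed and $\gamma\sim N(0,I_n)$. Suppose $|p|_n\le r$, $0<s\le r\le1$, and $n^{-1/10}\le\Delta\le\min\{s/4,R^{-4}\}$. Then w.o.p. some interval of length $s/2$ in $[-3\beta r,3\beta r]$ consists of points that are $\Delta$-surrounded by $h$.*

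*Proof.* At most $n/4$ indices have $|p_j|>2r$. So at least $n/4$ of the centres $-p_j/b_j$ with $j\in J$ lie in $[-2\beta r,2\beta r]$. Some interval $I\subset[-3\beta r,3\beta r]$ of length $s$ contains at least $cns/r$ of them.

The corresponding kinks are independent, and each has density at least $c/s$ on $I$. A subinterval of length $\Delta/8$ therefore receives at least $c\Delta n\ge2\Delta^2n$ of them in expectation. Apply Chernoff's bound to a grid of such subintervals. W.o.p. every subinterval of $I$ of length $\Delta/4$ then contains at least $\Delta^2n$ kinks with index in $J$. The middle half of $I$ is the required interval. ∎
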